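# The Mixing Set with Divisible Capacities via a Network of Remainders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixing set with divisible capacities consists of the solutions of $m$ inequalities $s+C_kz_t\ge b_t$ with $s\ge0$ and $z$ integer, where the data are rational and each of the capacities $0<C_0<\dots<C_n$ divides the next. Conforti, Di Summa and Wolsey proved that its convex hull has an extended formulation with $\mathcal O(mn)$ variables and constraints ($\mathcal O(m)$ if $n=0$), whose vertices are integral in all coordinates except $s$. We give a short proof of this result by means of a different formulation. It consists of a unit flow through $n+1$ directed cycles and one lower bound on each original variable.

**Keywords:** mixed-integer programming, extended formulations, mixing sets, network flows.

## 1 Introduction

Let $C_0,\dots,C_n$ be positive rationals such that $C_k/C_{k-1}$ is an integer greater than one for $1\le k\le n$. Let $b_1,\dots,b_m$ be rationals, and let $I_0,\dots,I_n$ be a partition of $\{1,\dots,m\}$. The *mixing set with divisible capacities*, denoted by $DIV$, is the set of vectors $(s,z)$ such that

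$$s+C_kz_t\ge b_t,\qquad t\in I_k,\ 0\le k\le n, \tag{1}$$

$$s\ge0,\qquad z\in\mathbb Z^m. \tag{2}$$

It arises as a relaxation of lot-sizing models with several batch sizes. An *extended formulation* of $\operatorname{conv}(DIV)$ is a linear system, in $(s,z)$ and additional variables, whose solution set projects onto $\operatorname{conv}(DIV)$.

For one capacity, Günlük and Pochet [7] described the convex hull in the original space, and Miller and Wolsey [10] found a small extended formulation. Two divisible capacities are treated by Constantino, Miller and Van Vyve [3]. For any number of divisible capacities, Zhao and de Farias [12] showed that linear optimization takes polynomial time. Without divisibility it is NP-hard, as Eisenbrand and Rothvoß [5] proved.

Conforti, Di Summa and Wolsey [1, Theorem 11] obtained an extended formulation of $\operatorname{conv}(DIV)$ of size $\mathcal O(mn)$. They expand $s$ in the mixed radix given by the capacities and determine which digits can occur at a vertex. They then model comparisons between expansions with binary variables, strengthen the resulting inequalities, and verify total unimodularity with the criterion of Ghouila-Houri. Conforti and Zambelli [2] later found a simpler route to a compact formulation, and theirs is the work closest to this note. They pass to an equivalent problem by a unimodular transformation, solve that problem by dynamic programming, and derive the formulation from the algorithm.

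We prove the result of [1] directly, with the same size bound and the same integrality property, using a different polyhedron. The proof needs no digit expansion, no transformed problem, no optimization algorithm, and no information on the vertices or rays of $\operatorname{conv}(DIV)$. Its only outside ingredients are two textbook facts about flows, stated in Section 3.

The idea is the following. In the inequalities with capacity $C_k$, one may round $s$ down to the nearest number $s_k$ that is congruent modulo $C_k$ to one of $0,b_1,\dots,b_m$. Divisibility gives

$$0\le s_n\le s_{n-1}\le\dots\le s_0\le s .$$

We therefore travel along the real line from $0$ to $s_n$, then to $s_{n-1}$, and so on. On the way to $s_k$ we record the position only modulo $C_k$, so the journey is a walk in a network with at most $m+1$ nodes per capacity. An arbitrary walk may stop short of the true roundings of $s$. This does no harm, because an inequality (1) that holds for a number below $s$ also holds for $s$. Hence the flow needs no side constraints.

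Some of the ingredients are well known. Indicator variables for the possible remainders of $s$ come from [10]. Paths whose nodes are residue classes are familiar from Gomory's group problem [6], and flow polyhedra are a standard source of extended formulations [9]. Deppert, Jansen and Klein [4] also reduce remainders from the largest capacity to the smallest, in a feasibility test for a two-sided version of (1).

## 2 Rounding the Continuous Variable

Put $b_0=0$, and for $0\le k\le n$ define

$$B_k=\{b_t+jC_k:\ 0\le t\le m,\ j\in\mathbb Z\}.$$

The set $B_k$ is invariant under translation by $C_k$ and has finitely many points in any bounded interval. By divisibility,

$$0\in B_n\subseteq B_{n-1}\subseteq\dots\subseteq B_0. \tag{3}$$

**Lemma 1.** *Let $(s,z)\in DIV$ and $s_k=\max\{x\in B_k: x\le s\}$ for $0\le k\le n$. Then $0\le s_n\le\dots\le s_0\le s$, and*

$$z_t\ge\left\lceil\frac{b_t-s_k}{C_k}\right\rceil,\qquad t\in I_k,\ 0\le k\le n. \tag{4}$$

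*Proof.* The first assertion follows from (3) and $s\ge 0$. For $t\in I_k$, the number $b_t-C_kz_t$ lies in $B_k$ and is at most $s$, so it is at most $s_k$. As $z_t$ is an integer, (4) follows. □

## 3 The Network of Remainders

Write $[x]_k=x+C_k\mathbb Z$ for the residue class of $x$ modulo $C_k$. *Layer $k$* is the set $V_k=\{[x]_k: x\in B_k\}$, which has at most $m+1$ elements. The nodes of the network are the elements of $V=V_0\cup\dots\cup V_n$ and one additional node, the *sink*. The *source* is $[0]_n$. Two arcs leave each node $v=[x]_k\in V_k$:

- a *forward arc* of length $d_v=x^+-x>0$ to $[x^+]_k$, where $x^+$ is the smallest element of $B_k$ greater than $x$;
- a *down arc* of length $0$ to $[x]_{k-1}$, or to the sink if $k=0$.

Neither arc depends on the choice of $x\in v$, because $B_k$ has period $C_k$ and $C_{k-1}$ divides $C_k$. The forward arcs of a layer form one directed cycle, which is a loop if the layer has a single node.

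Nodes in $V$ are sets of real numbers. By construction, if an arc of length $d$ goes from $u\in V$ to $v\in V$, then $u+d\subseteq v$. Consequently,

$$u+L\subseteq v\quad\text{whenever a walk of length } L \text{ goes from } u\in V \text{ to } v\in V. \tag{5}$$

Let $y_v$ and $w_v$ denote the flows on the forward arc and the down arc leaving $v$. Let $F$ be the polyhedron of unit flows from the source to the sink. That is, $(y,w)\ge0$, and outflow minus inflow equals $1$ at the source, $-1$ at the sink and $0$ elsewhere. We use two facts that hold for the unit flows of any directed graph.

- **(F1)** $F$ is the convex hull of its integral points [11, Chapter 19].
- **(F2)** Every integral point of $F$ is the sum of the incidence vectors of one source–sink path and finitely many directed cycles, with repetitions allowed [8, Theorem 8.8]. Loops count as cycles.

The distance covered in layers $n,\dots,k$ is the linear function

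$$\sigma_k(y)=\sum_{j=k}^n\ \sum_{v\in V_j}d_vy_v,\qquad 0\le k\le n. \tag{6}$$

**Lemma 2.** *If $0\le s_n\le\dots\le s_0$ and $s_k\in B_k$ for all $k$, then there is an integral point $(y,w)\in F$ with $\sigma_k(y)=s_k$ for all $k$.*

*Proof.* Put $s_{n+1}=0$. We build a walk from the source, for $k=n,\dots,0$ in turn. It enters layer $k$ at $[s_{k+1}]_k$. By (3), both $s_{k+1}$ and $s_k$ lie in $B_k$. Follow the forward arcs given by the consecutive elements of $B_k$ from $s_{k+1}$ to $s_k$, and then take the down arc. The length covered in layer $k$ is $s_k-s_{k+1}$. Thus the vector $(y,w)$ that counts how often each arc is used has the required properties. □

We now linearize the right-hand side of (4). For a class $v\in V_k$, let $\lceil b\rceil_v$ be the smallest element of $v$ that is at least $b$. Equivalently,

$$\lceil b\rceil_v=x+C_k\left\lceil\frac{b-x}{C_k}\right\rceil\qquad\text{for every }x\in v. \tag{7}$$

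Define the linear functions

$$\zeta_t(y,w)=\frac1{C_k}\Bigl(\,\sum_{v\in V_k}\lceil b_t\rceil_v\,w_v-\sigma_k(y)\Bigr),\qquad t\in I_k,\ 0\le k\le n. \tag{8}$$

**Lemma 3.** *If $(y,w)$ is an integral point of $F$ and $t\in I_k$, then*

$$\zeta_t(y,w)=\left\lceil\frac{b_t-\sigma_k(y)}{C_k}\right\rceil .$$

*Proof.* Decompose $(y,w)$ into a path and cycles as in (F2). No arc goes to a higher layer or skips a layer. So each cycle stays within one layer, and the path leaves layer $k$ exactly once, say at node $v$. Hence $w_v=1$, and $w_u=0$ for all other $u\in V_k$.

The number $\sigma_k(y)$ is the length of the path up to $v$ plus the lengths of the cycles in layers $j\ge k$. The first term belongs to $v$, by (5) and because the source contains $0$. Again by (5), the length of a cycle in layer $j\ge k$ is a multiple of $C_j$, and hence of $C_k$. Therefore $\sigma_k(y)\in v$. Now apply (7) with $b=b_t$ and $x=\sigma_k(y)$, and substitute in (8). □

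## 4 The Main Result

Let $Q$ be the polyhedron of all vectors $(s,z,y,w)$ such that

$$(y,w)\in F,\qquad s\ge\sigma_0(y),\qquad z_t\ge\zeta_t(y,w)\quad(1\le t\le m). \tag{9}$$

**Theorem 4.** *The projection of $Q$ onto the $(s,z)$-space is $\operatorname{conv}(DIV)$, and $(z,y,w)$ is integral at every vertex of $Q$. System (9) can be constructed in polynomial time and has $\mathcal O(mn)$ variables and constraints ($\mathcal O(m)$ if $n=0$).*

*Proof.* Let $X$ be the set of points of $Q$ at which $(z,y,w)$ is integral. The first sentence of the theorem follows once we show that $X$ projects onto $DIV$ and that $Q=\operatorname{conv}(X)$.

*The projection of $X$ is $DIV$.* Let $(s,z,y,w)\in X$. Since $y\ge0$, we have $s\ge\sigma_0(y)\ge\sigma_k(y)\ge0$ for all $k$. For $t\in I_k$, Lemma 3 then gives

$$s+C_kz_t\ \ge\ \sigma_k(y)+C_k\zeta_t(y,w)\ \ge\ b_t .$$

So $(s,z)\in DIV$. Conversely, let $(s,z)\in DIV$. Take the numbers $s_k$ of Lemma 1 and the integral flow $(y,w)$ that Lemma 2 provides for them. Then $s\ge s_0=\sigma_0(y)$, and by Lemma 3 inequality (4) reads $z_t\ge\zeta_t(y,w)$. So $(s,z,y,w)\in X$.

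*$Q$ is the convex hull of $X$.* Let $u_0,\dots,u_m$ be the slacks of the $m+1$ lower bounds in (9). Then $Q$ is the image of $F\times\mathbb R^{m+1}_+$ under the linear map that keeps $(y,w)$ and sets

$$s=\sigma_0(y)+u_0,\qquad z_t=\zeta_t(y,w)+u_t\quad(1\le t\le m).$$

By (F1), $F\times\mathbb R^{m+1}_+$ is the convex hull of its integral points. By Lemma 3, these points are mapped into $X$. Hence $Q\subseteq\operatorname{conv}(X)$, and the reverse inclusion holds because $X\subseteq Q$.

*Size.* System (9) has $2|V|$ additional variables, all nonnegative, together with $|V|+1$ flow equations and $m+1$ further inequalities. Here $|V|\le(m+1)(n+1)$. Layer $k$ and its arc lengths are found by sorting the remainders of $b_0,\dots,b_m$ modulo $C_k$. The coefficients $\lceil b_t\rceil_v$ are then given by (7). □

### 4.1 An Instance

Consider the instance of [1, Section 7.1]:

$$s+z_1\ge0.1,\quad s+10z_2\ge6.3,\quad s+100z_3\ge81.4,\quad s+100z_4\ge48.6 .$$

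The table lists the three cycles and the walk that Lemmas 1 and 2 associate with $s=57.2$.

| $k$ | $C_k$ | Remainders in cyclic order | Positions visited, ending at $s_k$ |
|---|---|---|---|
| 2 | 100 | 0, 0.1, 6.3, 48.6, 81.4 | 0, 0.1, 6.3, 48.6 |
| 1 | 10 | 0, 0.1, 1.4, 6.3, 8.6 | 48.6, 50, 50.1, 51.4, 56.3 |
| 0 | 1 | 0, 0.1, 0.3, 0.4, 0.6 | 56.3, 56.4, 56.6, 57, 57.1 |

For this flow, the bounds in (9) are $s\ge57.1$ and $z\ge(-57,-5,1,0)$. The latter vector is the smallest integer vector that satisfies (1) when $s=57.2$.

## 5 Remarks and Open Questions

- Suppose $n=0$. Let $r_v\in[0,C_0)$ represent the class $v$, and let $\mu$ be the flow on the forward arc entering the source. Summing the flow equations at the nodes $v\in V_0$ with multipliers $r_v$ gives $\sigma_0(y)=C_0\mu+\sum_v r_vw_v$. The bound on $z_t$ becomes $z_t+\mu\ge\sum_v\lceil (b_t-r_v)/C_0\rceil w_v$. So a single layer is essentially the formulation of Miller and Wolsey [10].

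- Theorem 4, like Theorem 11 of [1], concerns integer variables that are unrestricted in sign. The variant with $z\ge0$ and an upper bound on $s$ is discussed in [1, Section 7] through unions of polyhedra, and is not treated here. Does it have an equally simple network?

- Every layer of the network may contain $m+1$ nodes. We leave open whether $\operatorname{conv}(DIV)$ always has an extended formulation of size nearly linear in $m$, whatever the number of capacities.
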